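\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Rcal}{\mathcal R}

\title{Sparring without Total Order for Arms:\\ UCB Has Logarithmic Regret Almost Surely\\ and Square-Root Regret in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Sparring algorithm for dueling bandits, in which two ordinary bandit learners pick one arm each and the learner whose arm wins is rewarded. Ailon, Karnin and Joachims conjectured in 2014 that its regret is at most the combined regret of the two learners, up to a small overhead. Guarantees of this kind are known for learners designed against an adversary. We settle the conjecture for the Upper Confidence Bound (UCB) learner, assuming a Condorcet winner and \emph{no total order} for the arms.

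The conjecture is false in expectation. On every fixed instance in which the winner can lose a duel to some other arm, and for every exploration parameter $\alpha>1/2$, the expected regret is $T^{1/2+o(1)}$; we prove both the upper and the lower bound. The conjecture is true almost surely: the regret divided by $\log T$ converges to exactly the combined constant of the two learners. The failure can also be repaired. Putting the horizon in place of the current round in the exploration bonus lowers the expected regret to $O(\log T\,(\log\log T)^4)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When feedback is a choice among displayed alternatives, the reward of an arm depends on what it is displayed with, and preferences may contain cycles. A common response is to ignore this and run UCB with one index per arm. \citet{yang2021} asked why this works when the arms have no fixed means. They gave an answer for top-$k$ selection, and named the Sparring algorithm of \citet{ailon2014} as an example of the same practice that lacked a theory.

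Sparring runs two bandit learners against each other. It was the best algorithm in the experiments of \citet{ailon2014}, who conjectured that its regret is ``asymptotically bounded by the combined regret'' of the two learners, ``with (possibly) a small overhead''. They also asked whether the learners can become mutually stuck. For UCB, their learner for finitely many arms, the conjecture predicts regret of order $\log T$. To our knowledge, not even a sublinear bound has been proved. This paper determines the regret.

\subsection{A standard algorithm, a rare trap, and a key observation for the analysis}

Consider one of the two learners. Before round $\tau$ it has played arm $i$ a total of $N_i(\tau)$ times, with \emph{score} $S_i(\tau)$, the number of wins minus the number of losses. After the affine map $x\mapsto 2x-1$, its UCB index is
\begin{equation}\label{eq:index}
u_i(\tau)=\frac{S_i(\tau)}{N_i(\tau)}+\sqrt{\frac{c_\tau}{N_i(\tau)}},\qquad c_\tau=4\alpha\log\tau .
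\end{equation}
Let $\star$ be the arm that beats every other arm, and call the other arms \emph{weak}. A weak arm that meets $\star$ tends to lose and is soon dropped. The danger is a \emph{collision}, a round in which both learners play weak arms. A weak arm that meets itself wins half of the time. Its index then rises for both learners, and they can stay on it for a number of rounds nearly linear in the current time.

The regret is therefore governed by the probability of a late collision. Our main tool says that a learner can be away from $\star$ only when the score of $\star$ is close to a running minimum.

\begin{lemma}[Leaving the winner]\label{lem:leave}
Suppose a learner plays $i\ne\star$ in round $\tau$. Let $\sigma\le\tau$ be a round before which it has played every arm, and let $\rho\ge0$ satisfy $u_\star(r)\le\rho$ for $\sigma\le r<\tau$. Then, for any nondecreasing sequence $(c_r)$ in the index,
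\[
S_\star(\tau)-S_\star(\sigma)\le\rho(\tau-\sigma)+\frac{\tau(\sqrt{c_\tau}-\sqrt{c_\sigma})}{\sqrt{N_i(\sigma)}} .
\]
\end{lemma}

While both learners play $\star$, their scores are one random walk and its negative. A collision requires both to be near a running minimum, so the walk must have hardly moved. This is essentially impossible when the right-hand side of Lemma~\ref{lem:leave} grows slowly. For an arm played only $O(\log\tau)$ times, however, the last term grows fast enough to permit a collision. We show that collisions after round $t$ then occur with probability $t^{-1/2+o(1)}$.

Our \textbf{main contributions} are as follows. Here $\Delta_i$ is the margin by which $\star$ beats arm $i$.
\begin{itemize}[leftmargin=*]
\item We refute the Sparring conjecture. The expected regret is $T^{1/2+o(1)}$ on every instance in which $\star$ does not win with certainty (Theorems~\ref{thm:tail} and~\ref{thm:lower}). This includes two-armed instances of the utility model in which the conjecture was posed. Increasing $\alpha$ does not change the exponent.
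\item We prove its almost sure form, with no overhead and without a total order. With probability one the regret is $(2\alpha\sum_{i\ne\star}\Delta_i^{-1}+o(1))\log T$ (Theorem~\ref{thm:as}).
\item We give two repairs. The fixed-horizon index has expected regret $O(\log T(\log\log T)^4)$ (Theorem~\ref{thm:fixed}). With two arms, giving the learners parameters whose ratio is, for example, $\sqrt2$ restores exactly the conjectured expected regret (Theorem~\ref{thm:detune}).
\end{itemize}

\section{Motivation and Related Work}\label{sec:related}

\begin{table}[t]
\centering\small
\begin{tabular}{llc}
\toprule
Algorithm & Regret on a fixed instance & No total order\\
\midrule
Doubler \citep{ailon2014} & $O(\log^2T)$ & no\\
MultiSBM \citep{ailon2014} & $O(\log T)$ & no\\
RUCB \citep{zoghi2014} & $O(\log T)$ & yes\\
Sparring, exponential weights \citep{dudik2015} & $\tilde O(\sqrt T)$ & yes\\
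Sparring, Tsallis-INF \citep{saha2022} & $O(\log T)$ & yes\\
\midrule
Sparring, UCB (this paper) & $T^{1/2+o(1)}$, tight & yes\\
 & order $\log T$ almost surely & \\
Sparring, fixed-horizon UCB (this paper) & $O(\log T(\log\log T)^4)$ & yes\\
\bottomrule
\end{tabular}
\caption{Regret for stochastic dueling bandits, in expectation unless stated otherwise. The last column says whether the cited analysis allows cyclic preferences.}
\end{table}

\paragraph{UCB without fixed means.}
The closest analysis is that of \citet{yang2021}. They assume that an arm of the optimal set has its lowest mean inside that set, bound all indices by a common threshold, and sum the resulting inequalities over the arms. We borrow this summation in Lemmas~\ref{lem:coarse}, \ref{lem:decomp} and~\ref{lem:local}, and Lemma~\ref{lem:leave} was suggested by their running-minimum threshold. Their bounds concern the total reward of the chosen set. In Sparring this total is always one, and the summation controls only the rounds in which exactly one learner plays $\star$. Collisions need a different argument.

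\paragraph{Sparring with other learners.}
Dueling bandits were formulated by \citet{yue2012}, and algorithms with pairwise statistics attain logarithmic regret \citep{zoghi2014,komiyama2015}. Sparring inherits the guarantee of learners that tolerate an adaptive adversary \citep{ailon2014,dudik2015}. With Tsallis-INF this gives logarithmic regret, for utility models \citep{zimmert2021} and for any Condorcet winner \citep{saha2022}; \citet{ito2025} treat zero-sum games. UCB has no adversarial guarantee, so these proofs do not apply to it. \citet{sui2017} give an asymptotic analysis of a different algorithm, which draws both arms from one Thompson sampling posterior.

\paragraph{Regret tails and synchronization.}
A single UCB learner obeys a strong law of large numbers \citep{fan2022}, and the last step of our proof of Theorem~\ref{thm:as} is the usual argument for it. Its regret has a polynomial tail, caused by underestimating the best arm, which becomes lighter with more exploration \citep{audibert2009,fan2021}. The tail found here has another cause, and its exponent does not depend on $\alpha$. \citet{hansen2021} showed that competing UCB sellers can correlate their price experiments. In their game both players gain from the correlation, whereas ours is zero-sum.

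\section{Problem Setup and the Condorcet Winner Assumption}\label{sec:setup}

\subsection{Notations and Definitions}

There are $n\ge2$ arms and two learners $h\in\{+,-\}$, identified with $\pm1$. In round $\tau$ learner $h$ plays arm $I^h(\tau)$. Arm $i$ beats arm $j$ with probability $P_{ij}=1-P_{ji}$, independently of the past. As in \citet{ailon2014}, a duel of an arm with itself is a fair coin flip.

We write $N_i^h,S_i^h,u_i^h$ for the quantities in \eqref{eq:index} that belong to learner $h$. We call $N_i^h$ the \emph{count} and $(S_i^h,N_i^h)$ the \emph{state} of the arm. The history before round $\tau$ is $\Fcal_\tau$. We sample in advance an independent sequence of outcomes for each ordered pair of arms. The outcomes not used before round $\tau$ are then independent of $\Fcal_\tau$.

\subsection{Condorcet Winner Assumption}

\begin{assumption}[Condorcet winner]\label{ass:cw}
There is an arm $\star$ with $\Delta_i:=P_{\star i}-\frac12>0$ for all $i\ne\star$.
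\end{assumption}

This assumption is in force throughout. It says that $\star$ has its lowest mean in the optimal pair $(\star,\star)$, so it is the dueling counterpart of the assumption of \citet{yang2021}. Preferences among weak arms are unrestricted. Put $\Delta_\star=0$ and $\Delta=\min_{i\ne\star}\Delta_i$. The regret and the expected regret are
\[
\Rcal(T)=\sum_{\tau\le T}\bigl(\Delta_{I^+(\tau)}+\Delta_{I^-(\tau)}\bigr),\qquad R(T)=\EE\,\Rcal(T).
\]
The model of \citet{ailon2014} is the case $P_{ij}=(1+\mu_i-\mu_j)/2$, where $R(T)$ equals their expected regret.

A round is \emph{optimal}, \emph{mixed}, or a \emph{collision} if $\star$ is played by two, one, or none of the learners. Let $G(\tau)$, $M(\tau)$, $B(\tau)$ count such rounds before $\tau$. Then $K=M+2B$ counts the plays of weak arms, and $\Rcal(T)\le K(T+1)$.

Let $M^h(\tau)$ count the mixed rounds in which $h$ played $\star$, let $D^h(\tau)$ be its score in those rounds, and put $D=D^++D^-$. Let $W(m)$ be the score of learner $+$ in the first $m$ outcomes of the pair $(\star,\star)$. This is a simple random walk. Since every duel has one winner and one loser,
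\begin{equation}\label{eq:zerosum}
S_\star^h=hW(G)+D^h,\qquad \sum_h\sum_iS_i^h=0,\qquad \sum_h\sum_{i\ne\star}S_i^h=-D .
\end{equation}

We abbreviate $[F]_\sigma^\tau=F(\tau)-F(\sigma)$. The letter $C$ denotes positive constants that depend only on $(n,P,\alpha)$ and may change from line to line. Numbered constants are fixed. All asymptotic statements are for a fixed instance.

\subsection{An Illustrative Example}

Take two arms with $\Delta=0.2$, let $\alpha=2$, and consider a round $t$ with $\log t\approx18$. Suppose each learner has played the weak arm $900$ times and won $270$ times. On the usual $[0,1]$ scale its index is $0.3+0.2=0.5$, while the index of $\star$ is about $0.5007$. Both learners are about to try the weak arm again.

Suppose they do so together and split the wins evenly. At count $3600$ the index of the weak arm is $0.45+0.1=0.55$. At count $90000$ it is $0.498+0.02=0.518$. The learners remain stuck for millions of rounds, although neither has underestimated $\star$.

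\section{Algorithm and Regret Analysis}\label{sec:upper}

\subsection{Algorithm}

Algorithm~\ref{alg:sparring} has two versions. The \emph{anytime} version is Sparring with the UCB learner of \citet{auer2002}; the parameter range of \citet{ailon2014} is $\alpha>1$ in our normalization. The \emph{fixed-horizon} version uses the index of \citet{yang2021}. Ties may be broken by any rule that does not see future outcomes.

\begin{algorithm}[h]
\caption{\textsc{Sparring with UCB}}\label{alg:sparring}
\begin{algorithmic}[1]
\STATE \textbf{Parameter:} $\alpha>1/2$
\STATE Set $c_\tau=4\alpha\log\tau$ (anytime) or $c_\tau=4\alpha\log T$ (fixed horizon $T$)
\STATE \textbf{Initialize:} $S_i^h=N_i^h=0$; an unplayed arm has index $+\infty$
\FOR{$\tau=1,2,\dots$}
\STATE Each learner $h$ plays an arm $I^h(\tau)$ maximizing $u_i^h(\tau)=S_i^h/N_i^h+\sqrt{c_\tau/N_i^h}$
\STATE Each learner adds $1$ to the count of its arm
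\STATE The winner adds $1$ to the score of its arm, and the loser subtracts $1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bound}

A single UCB learner whose opponent always plays $\star$ has regret asymptotic to $\alpha\sum_{i\ne\star}\Delta_i^{-1}\log T$. Almost every run of Sparring pays exactly twice this amount.

\begin{theorem}[Almost sure regret]\label{thm:as}
For the anytime version, almost surely there are finitely many collisions, and $N_i^h(T)/\log T\to\alpha/\Delta_i^2$ for both learners and all $i\ne\star$. Hence
\[
\lim_{T\to\infty}\frac{\Rcal(T)}{\log T}=2\alpha\sum_{i\ne\star}\frac1{\Delta_i}\qquad\text{almost surely.}
\]
\end{theorem}

Call a round \emph{irregular} if it is a collision or if $u_\star^h\le0$ for some $h$. Let $\Theta$ be the supremum of the irregular rounds, with $\Theta=0$ if there are none.

\begin{theorem}[Regret upper bound]\label{thm:tail}
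For the anytime version, $\PP(\Theta\ge t)\le t^{-1/2+o(1)}$. Moreover, for every fixed $\theta\in(0,1)$,
\[
\PP\bigl(\Rcal(T)\ge T^\theta\bigr)\le T^{-\theta/2+o(1)},\qquad R(T)\le T^{1/2+o(1)} .
\]
\end{theorem}

Section~\ref{sec:lower} shows that all three exponents are exact. The fixed-horizon index behaves very differently.

\begin{theorem}[Fixed-horizon regret upper bound]\label{thm:fixed}
For the fixed-horizon version,
\[
R(T)=O\bigl(\log T\,(\log\log T)^4\bigr).
\]
\end{theorem}

Restarting both learners with horizons $2^{2^j}$ gives the same order without knowing $T$. We do not know whether the factor $(\log\log T)^4$ is necessary.

\subsection{Proof Outline}

This subsection proves the three theorems. The proofs of Lemmas~\ref{lem:good} and~\ref{lem:boot} are in the appendix.

\begin{proof}[Proof of Lemma~\ref{lem:leave}]
Let $e(r)=N_\star(r)(u_\star(r)-u_i(r))=S_\star(r)+\sqrt{c_rN_\star(r)}-N_\star(r)u_i(r)$, and let
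$\delta_r=\rho+\tau(\sqrt{c_{r+1}}-\sqrt{c_r})/\sqrt{N_i(\sigma)}$. We claim that for $\sigma\le r<\tau$,
\[
\max\{e(r+1),0\}\ge\max\{e(r),0\}+[S_\star]_r^{r+1}-\delta_r .
\]
If $i$ is played, then $e(r)\le0$ and $S_\star$ is unchanged, so the claim holds. Otherwise $u_i$ increases by at most $(\sqrt{c_{r+1}}-\sqrt{c_r})/\sqrt{N_i(\sigma)}$. This proves the claim when a third arm is played. If $\star$ is played, then $e(r)\ge0$, and the increase of $N_\star$ costs at most a further $u_i(r)\le u_\star(r)\le\rho$. Now sum over $r$ and use $e(\tau)\le0$.
\end{proof}

Fix a large integer $t$, with $t\le T$ in the fixed-horizon version, and write $L=\log t$ and $c=c_t$. Then $c\ge2L$, and $c/2\le c_\tau\le c$ for $\sqrt t\le\tau\le t$. Fix $\kappa>0$ with $\alpha(1-\kappa)^3>1/2$. Let $\Ecal_t$ be the event that the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item $u_\star^h(\tau)\ge\kappa\sqrt{c_\tau/N_\star^h(\tau)}$ for both $h$ and all $\sqrt t\le\tau\le t$.
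\item $[D^h]_\sigma^\tau\ge\Delta[M^h]_\sigma^\tau-C_0L$ for both $h$ and all $\sigma\le\tau\le t+1$.
\item $|W(m)-W(m')|\le C_0\sqrt{L|m-m'|}$ for all $m,m'\le t$.
\item For each integer $r\ge1$, $\max W-\min W>r$ on every stretch of at least $C_0Lr^2$ steps within $[0,t]$.
\end{enumerate}

\begin{lemma}[Good event]\label{lem:good}
For a suitable $C_0$, conditions (E2)--(E4) fail with probability $O(t^{-3})$. Condition (E1) fails with probability at most $CL\,t^{-\alpha(1-\kappa)^3}=O(t^{-1/2})$ in the anytime version, and $O(1/T)$ in the fixed-horizon version.
\end{lemma}

The next two lemmas come from summing index inequalities over the arms.

\begin{lemma}[Coarse bounds]\label{lem:coarse}
There is a constant $\epsilon\in(0,1/8)$ such that, if $t$ is large and $t\ge cL^4$, then on $\Ecal_t$, for all $\tau\in[t/L,t]$,
\[
G(\tau)\ge8\epsilon\tau,\qquad M(\tau)\le C\sqrt{c\tau},\qquad 0<u_\star^h(\tau)\le C\sqrt{c/\tau}.
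\]
\end{lemma}
\begin{proof}
The arms that learner $h$ has not played in $[\sqrt t,\tau)$ have total count at most $\sqrt t\le\sqrt{c\tau}$. By (E1), each of its other arms had index at least $\rho_h:=\kappa\sqrt{c/(2N_\star^h(\tau))}$ at its last play. For such an arm,
\[
S_i^h(\tau)\ge\rho_h\bigl(N_i^h(\tau)-1\bigr)-\sqrt{cN_i^h(\tau)}-1 .
\]
Sum the scores of all arms of both learners. By \eqref{eq:zerosum}, $0\ge(\rho_++\rho_-)\tau/2-C\sqrt{c\tau}$, and so $N_\star^h(\tau)\ge\tau/C$.

Summing over the weak arms only gives $D(\tau)\le C\sqrt{c\tau}$. Then (E2) gives the bound on $M$. As $\tau\ge cL^3$, we get $G(\tau)\ge N_\star^h(\tau)-M(\tau)\ge\tau/C$. Finally, $|S_\star^h(\tau)|\le|W(G(\tau))|+M(\tau)\le C\sqrt{c\tau}$ by (E3), which bounds $u_\star^h$.
\end{proof}

\begin{lemma}[Regret decomposition]\label{lem:decomp}
If (E2) holds, then $K(t+1)\le C(\min\{\Theta,t\}+c)$.
\end{lemma}
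\begin{proof}
Evaluate all quantities at $t+1$ and put $\Theta'=\min\{\Theta,t\}$. A weak arm last played after round $\Theta'$ had a positive index at that time, so $S_i^h\ge-\sqrt{cN_i^h}-1$. The other weak arms have total count at most $2\Theta'$. By \eqref{eq:zerosum} and (E2),
\[
\Delta M-2C_0L\le D\le\sqrt{2ncK}+2n+2\Theta'.
\]
Since $K=M+2B\le M+2\Theta'$, the claim follows.
\end{proof}

It remains to control collisions. Let $\ell=\lceil C_1L^3\rceil$. Call round $\tau$ \emph{calm} if at least $\epsilon\ell$ of the rounds in $[\tau-\ell,\tau)$ are not collisions.

\begin{lemma}[Calm rounds]\label{lem:calm}
There are constants $C_1$ and $C_2\ge1$ such that the following hold on $\Ecal_t$, for large $t\ge C_2cL^4$.
\begin{enumerate}[label=(\alph*)]
\item A calm round that is not a collision is followed by a calm round. For every round $\tau_1\in[t/2,t]$, at least $\epsilon t/2$ rounds in $[2\epsilon t,\tau_1]$ are calm.
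\item In the fixed-horizon version, there is no calm collision in $[2\epsilon t,t]$.
\item In the anytime version, every calm collision in $[2\epsilon t,t]$ involves an arm of count less than $L^5$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first statement follows from the definition. Since $G(\tau_1)\ge4\epsilon t$, the interval $[2\epsilon t,\tau_1-\ell]$ contains at least $2\epsilon t-\ell-1$ optimal rounds. Each lies in $\ell$ of the windows $[\tau-\ell,\tau)$ with $\tau\in[2\epsilon t,\tau_1]$. If $q$ of these $\tau$ are calm, then $\ell(2\epsilon t-\ell-1)\le\ell q+\epsilon\ell t$. Thus $q\ge\epsilon t/2$.

(b), (c) Let $\tau\in[2\epsilon t,t]$ be a calm collision. In case (c), suppose both arms have count at least $L^5$. Apply Lemma~\ref{lem:leave} to both learners, with $\sigma\in[\tau-\ell,\tau]$ and $\rho=C\sqrt{c/t}$. Its right-hand side is at most $C\ell\sqrt{c/t}$ in case (b), and at most $C\ell(\sqrt{c/t}+L^{-5/2})$ in case (c). For any $C_1$, both are at most $L$ once $C_2$ and $t$ are large. Hence
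\[
h[W(G)]_\sigma^\tau+[D^h]_\sigma^\tau\le L\qquad\text{for both $h$ and all }\sigma\in[\tau-\ell,\tau].
\]
Adding the two inequalities and using (E2) gives $[M]_{\tau-\ell}^\tau\le CL$. Using (E2) in each one separately gives $|[W(G)]_\sigma^\tau|\le(C_0+1)L$. So $W$ stays in an interval of length $2(C_0+1)L$ for at least $\epsilon\ell-CL$ steps. This contradicts (E4) when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Here $c=4\alpha\log T$. The condition $t\ge C_2cL^4$ holds for all $t\ge t_0:=Cc(\log c)^4$. For such $t$, Lemma~\ref{lem:calm}(a),(b) and (E1) show that on $\Ecal_t$ no round of $[t/2,t]$ is irregular. Sum over the scales $t=\lceil T2^{-j}\rceil\ge t_0$. Lemma~\ref{lem:good} gives
\[
\EE\,\Theta\le t_0+\sum_t t\cdot C(T^{-1}+t^{-3})\le t_0+C .
\]
Now apply Lemma~\ref{lem:decomp} with $t=T$. The failure of (E2) contributes $O(T^{-2})$.
\end{proof}

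For the anytime version, call a collision in round $\tau\in[2\epsilon t,t]$ \emph{isolated} if there is no collision in $[\tau-t/L^6,\tau)$. An isolated collision is calm.

\begin{lemma}\label{lem:isolated}
In the anytime version, on $\Ecal_t$ with $t$ large, if $[t/2,t]$ contains a collision, then there is an isolated collision.
\end{lemma}
\begin{proof}
Let $\tau_1\in[t/2,t]$ be a collision. By Lemma~\ref{lem:calm}(c), there are at most $CL^5$ calm collisions in $[2\epsilon t,\tau_1]$. By Lemma~\ref{lem:calm}(a), this interval has at least $\epsilon t/2$ calm rounds, and every maximal run of calm non-collision rounds in it is followed by a calm collision. Some run therefore has length at least $t/(CL^5)$. The collision that follows it is isolated.
\end{proof}

An isolated collision involves a rarely played arm, whose index can reach that of $\star$ only in a few predictable time windows. Within such a window, a collision essentially requires $W$ to be near a prescribed point at a prescribed time. This has probability about $t^{-1/2}$. The estimate deteriorates if weak arms have been played often, but that requires a late irregular round, which is itself unlikely. The result is a bound that improves itself.

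\begin{lemma}[Improving the tail]\label{lem:boot}
In the anytime version, suppose $\PP(\Theta\ge s)=O(s^{-\beta})$ for some $\beta\in[0,1/2]$. Then for large $t$,
\[
\PP(\Ecal_t\text{ holds and there is an isolated collision})\le L^C\,t^{-1/8-3\beta/4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Suppose the hypothesis of Lemma~\ref{lem:boot} holds for $\beta$. By Lemmas~\ref{lem:good}, \ref{lem:isolated} and~\ref{lem:boot}, the interval $[t/2,t]$ contains an irregular round with probability at most $L^Ct^{-1/8-3\beta/4}$. Summing over $t=2^j$ shows that the hypothesis holds for every $\beta'<1/8+3\beta/4$. It holds trivially for $\beta=0$, and the iteration $\beta\mapsto1/8+3\beta/4$ converges to $1/2$. So it holds for every $\beta<1/2$.

The other two bounds follow from Lemma~\ref{lem:decomp} with $t=T$, together with $\EE\min\{\Theta,T\}=\sum_{s=1}^T\PP(\Theta\ge s)$.
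\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Almost surely $\Theta<\infty$ and, by Borel--Cantelli, $\Ecal_{2^j}$ holds for all large $j$. Lemmas~\ref{lem:coarse} and~\ref{lem:decomp} then give $u_\star^h(\tau)\to0$ and $K(\tau)=O(\log\tau)$. So for large $T$ there is an optimal round $\sigma\in[T/2,T]$, and every weak arm has $u_i^h(\sigma)\le o(1)$. This forces $N_i^h\to\infty$.

After round $\Theta$ a weak arm meets only $\star$, so the strong law gives
\begin{equation}\label{eq:slln}
S_i^h(T)/N_i^h(T)\to-2\Delta_i .
\end{equation}
Now $u_i^h(\sigma)\le o(1)$ gives $N_i^h(T)\ge(1-o(1))c_T/(4\Delta_i^2)$. The index was positive at the last play of the arm, which gives the matching upper bound.
\end{proof}

None of the proofs for this section uses the distribution of outcomes in collisions. Theorems~\ref{thm:as}--\ref{thm:fixed} therefore remain true if an adversary who sees the history decides every duel between two weak arms.

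\section{Regret Lower Bound}\label{sec:lower}

\begin{theorem}[Regret lower bound]\label{thm:lower}
Suppose $P_{\star i}<1$ for some weak arm $i$. For the anytime version with any $\alpha>1/2$, and every fixed $\theta\in(0,1)$,
\[
R(T)\ge T^{1/2-o(1)},\qquad \PP\bigl(\Rcal(T)\ge T^\theta\bigr)\ge T^{-\theta/2-o(1)},\qquad \PP(\Theta\ge T)\ge T^{-1/2-o(1)} .
\]
\end{theorem}

The mechanism is arithmetic. At time $t$ a weak arm has been played $O(\log t)$ times, so it has only $O(\log^2t)$ possible states. It is therefore not very unlikely that the two learners hold it in \emph{exactly} the same state. They then become ready to retry it at nearly the same time. If $W$ is also close to zero at that time, which has probability about $t^{-1/2}$, a short run of unlucky outcomes starts a collision. Appendix~\ref{app:lower} turns this into the following statement.

\begin{lemma}[The trap]\label{lem:trap}
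Under the hypotheses of Theorem~\ref{thm:lower}, there is a real sequence $t_j\to\infty$ with $\log t_{j+1}/\log t_j\to1$ and the following property. For $t=t_j$, with probability at least $t^{-1/2-o(1)}$, both learners play $i$ in $\lfloor t/\log^3t\rfloor$ consecutive rounds of $[t,2t]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first bound, choose $t=t_j\le T/2$ with $t=T^{1-o(1)}$. Then $R(T)\ge2\Delta_i\lfloor t/\log^3t\rfloor\,t^{-1/2-o(1)}$. For the second, choose $t=T^{\theta+o(1)}$ in the sequence with $2\Delta_i\lfloor t/\log^3t\rfloor\ge T^\theta$. For the third, choose $t\ge T$ with $t=T^{1+o(1)}$.
\end{proof}

The lower bound is asymptotic and comes from rare runs. By Theorem~\ref{thm:as}, a typical long run has logarithmic regret, in agreement with the experiments of \citet{ailon2014}.

\section{Beyond Identical Learners}\label{sec:detune}

\subsection{Extended Problem Setting}

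The trap relies on an exact coincidence between the learners. This suggests giving them different parameters. Let learner $h$ use the anytime index with $c_\tau^h=4\alpha_h\log\tau$. Call a number $\xi$ \emph{Diophantine} if there is $A>0$ with $|\xi-p/q|\ge1/(Aq^A)$ for all integers $p$ and $q\ge1$. Irrational algebraic numbers are Diophantine, and so is almost every real number.

\subsection{Regret Upper Bound}

\begin{theorem}\label{thm:detune}
Let $n=2$ and $\alpha_+,\alpha_->1$, and suppose $\alpha_+/\alpha_-$ is Diophantine. Then
\[
R(T)=(1+o(1))\,\frac{(\alpha_++\alpha_-)\log T}{\Delta}.
\]
\end{theorem}

For example, on any two-armed instance with $\Delta<1/2$, the parameters $(2,2)$ give expected regret $T^{1/2+o(1)}$, while $(2,2\sqrt2)$ give exactly the conjectured rate. The proof is in Appendix~\ref{app:detune}. We leave open whether Theorem~\ref{thm:detune} extends to more than two arms.

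\begin{thebibliography}{99}
\bibitem[Ailon et al.(2014)]{ailon2014} N.~Ailon, Z.~Karnin, and T.~Joachims. Reducing dueling bandits to cardinal bandits. In \emph{ICML}, 2014. arXiv:1405.3396.
\bibitem[Audibert et al.(2009)]{audibert2009} J.-Y.~Audibert, R.~Munos, and C.~Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410, 2009.
\bibitem[Auer et al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47, 2002.
\bibitem[Dud\'ik et al.(2015)]{dudik2015} M.~Dud\'ik, K.~Hofmann, R.~Schapire, A.~Slivkins, and M.~Zoghi. Contextual dueling bandits. In \emph{COLT}, 2015.
\bibitem[Fan and Glynn(2021)]{fan2021} L.~Fan and P.~W.~Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
\bibitem[Fan and Glynn(2022)]{fan2022} L.~Fan and P.~W.~Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
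\bibitem[Hansen et al.(2021)]{hansen2021} K.~T.~Hansen, K.~Misra, and M.~M.~Pai. Algorithmic collusion: Supra-competitive prices via independent algorithms. \emph{Marketing Science}, 40, 2021.
\bibitem[Hoeffding(1963)]{hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
\bibitem[Ito et al.(2025)]{ito2025} S.~Ito, H.~Luo, T.~Tsuchiya, and Y.~Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625, 2025.
\bibitem[Komiyama et al.(2015)]{komiyama2015} J.~Komiyama, J.~Honda, H.~Kashima, and H.~Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. In \emph{COLT}, 2015.
\bibitem[Saha and Gaillard(2022)]{saha2022} A.~Saha and P.~Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.
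\bibitem[Sui et al.(2017)]{sui2017} Y.~Sui, V.~Zhuang, J.~Burdick, and Y.~Yue. Multi-dueling bandits with dependent arms. In \emph{UAI}, 2017.
\bibitem[Yang et al.(2021)]{yang2021} S.~Yang, T.~Ren, I.~S.~Dhillon, and S.~Sanghavi. Combinatorial bandits without total order for arms. arXiv:2103.02741, 2021.
\bibitem[Yue et al.(2012)]{yue2012} Y.~Yue, J.~Broder, R.~Kleinberg, and T.~Joachims. The $K$-armed dueling bandits problem. \emph{Journal of Computer and System Sciences}, 78, 2012.
\bibitem[Zimmert and Seldin(2021)]{zimmert2021} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22, 2021.
\bibitem[Zoghi et al.(2014)]{zoghi2014} M.~Zoghi, S.~Whiteson, R.~Munos, and M.~de~Rijke. Relative upper confidence bound for the $K$-armed dueling bandit problem. In \emph{ICML}, 2014.
\end{thebibliography}

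\appendix

\section{Technical Results}\label{app:tech}

We use the following standard facts.
\begin{itemize}[leftmargin=*]
\item A sum of $m$ independent signs deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2m)}$. The same bound holds for the largest deviation of the partial sums. It also holds for a sum of $m$ signs sampled without replacement \citep{hoeffding1963}.
\item A sum of $m$ i.i.d.\ nonconstant signs takes any given value with probability $O(m^{-1/2})$. For fair signs, each value of the right parity and of size $O(\sqrt m)$ has probability $\Omega(m^{-1/2})$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Arm $\star$ wins every duel with conditional probability at least $1/2$. By Hoeffding's lemma, $\exp(-\lambda S_\star^h-\lambda^2N_\star^h/2)$ is a supermartingale for every $\lambda>0$. Ville's inequality shows that, with probability at least $1-e^{-y^2/(2m)}$, we have $S_\star^h>-y$ whenever $N_\star^h\le m$.

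If (E1) fails at a count in $((1-\kappa)m,m]$, then $S_\star^h\le-\sqrt{(1-\kappa)^3c_{\sqrt t}\,m}$. Cover $[1,t]$ by $CL$ such ranges. The failure probability is at most $CL\exp(-(1-\kappa)^3c_{\sqrt t}/2)$. Here $c_{\sqrt t}/2$ equals $\alpha L$ or $2\alpha\log T$, which gives the two stated bounds.

In a mixed round the score of $\star$ increases by at least $2\Delta$ on average. Hence $\exp(-2\Delta([D^h]_\sigma^\tau-\Delta[M^h]_\sigma^\tau))$ is a supermartingale in $\tau$. A union bound gives (E2). Condition (E3) follows from Hoeffding's inequality and a union bound.

For (E4), the Paley--Zygmund inequality gives $\PP(|W(4r^2)|>r)\ge3/16$. A stretch of $C_0Lr^2$ steps contains $\lfloor C_0L/4\rfloor$ disjoint blocks of $4r^2$ steps. Use independence of the blocks, and take a union bound over $r\le t$ and the starting point.
\end{proof}

\begin{lemma}[Staying below a line]\label{lem:ballot}
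Let $Y$ be a simple random walk from $0$, and let $b\ge1$, $0<\gamma\le1$ and $m\ge1$. Then
\[
\PP\bigl(Y(j)\le b+\gamma j\text{ for all }j\le m\bigr)\le Cb\,(\gamma+m^{-1/2}).
\]
\end{lemma}
\begin{proof}
Let $H=\min\{\sqrt m,1/(8\gamma)\}$. We may assume $H\ge b+2$. Stop $X_j=b+2+\gamma j-Y(j)$ when it leaves $[2,H]$, or at time $m$. The stopped process stays in $[0,2H]$. For $\varphi(x)=x(4H-x)$, the drift of $\varphi(X_j)$ is at most $4H\gamma-1\le-1/2$. So the stopped process $\varphi(X_j)+j/2$ is a nonnegative supermartingale. It starts below $4H(b+2)$, and on the stated event it ends at $H^2/2$ or more. The probability is thus at most $8(b+2)/H$.
\end{proof}

\section{Proof for Section~\ref{sec:upper}}\label{app:upper}

This appendix concerns the anytime version, with $t$ large. On $\Ecal_t$, Lemma~\ref{lem:coarse} gives
\begin{equation}\label{eq:coarse}
N_\star^h(\tau)\ge t/C,\qquad M(\tau)\le C\sqrt{tL},\qquad 0<u_\star^h(\tau)\le C\sqrt{L/t}\qquad(\epsilon t\le\tau\le t).
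\end{equation}
In this range $u_\star^h$ changes by $O(1/t)$ per round. For a state $x=(S,N)$ and real $r$, let
\[
f_x(r)=S/N+\sqrt{c_r/N},\qquad\text{so that}\qquad f_x'(r)=\frac{2\alpha}{r\sqrt{c_rN}} .
\]
On $[\epsilon t,t]$ we have $0<f_x'\le C/t$. If $N\le L^5$, we also have $f_x'\ge1/(CtL^3)$.

\subsection{Supporting Lemmas}

\begin{lemma}[Location of an isolated collision]\label{lem:window}
On $\Ecal_t$, let $\tau$ be an isolated collision and let $\sigma$ be the last optimal round before it. Let $x_h$ be the state at round $\sigma$ of the arm that learner $h$ plays in round $\tau$. Then $0<f_{x_h}(\tau)\le C\sqrt{L/t}$ for both $h$.
\end{lemma}
\begin{proof}
Since $\tau$ is isolated, \eqref{eq:coarse} gives $\tau-\sigma\le M(\tau)+1\le C\sqrt{tL}$. As $\sigma$ is optimal, $f_{x_h}(\sigma)\le u_\star^h(\sigma)\le C\sqrt{L/t}$. Together with $f_{x_h}'\le C/t$, this gives the upper bound. At the first play $r\in(\sigma,\tau]$ of the arm we have $f_{x_h}(r)\ge u_\star^h(r)>0$, and $f_{x_h}$ is increasing.
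\end{proof}

\begin{lemma}[Mixed rounds in an interval]\label{lem:local}
On $\Ecal_t$, let $\epsilon t\le\sigma<\tau\le t$ and $y=\tau-\sigma$. Suppose round $\sigma$ is optimal and $[\sigma,\tau)$ contains no collision. Suppose also that every weak arm played in $[\sigma,\tau)$ has count at most $s$ at round $\sigma$. Then
\[
[M]_\sigma^\tau\le C\bigl(L+\sqrt s\,y/t+s\sqrt{Ly}/t\bigr).
\]
\end{lemma}
\begin{proof}
Let $r\in[\sigma,\tau]$. By (E2) and (E3), $[S_\star^h]_\sigma^r\ge-C_0\sqrt{Ly}-\min\{C_0L,y\}\ge-C\sqrt{Ly}$. The same lower bound holds for the increment of $N_\star^hu_\star^h$. The count $N_\star^h$ grows by at most $y$, so \eqref{eq:coarse} gives
\[
u_\star^h(r)\ge u_\star^h(\sigma)-C\bigl(\sqrt{Ly}+y\sqrt{L/t}\bigr)/t\ge u_\star^h(\sigma)-C\sqrt{Ly}/t .
\]
Put $m=[M]_\sigma^\tau$. Consider a weak arm $i$ whose last play in the interval is in round $r$, and omit the superscript $h$. We have $u_i(\sigma)\le u_\star(\sigma)$ and $u_i(r)\ge u_\star(r)>0$, and also $N_i(\sigma)\le N_i(r)\le N_i(\sigma)+m$. Hence
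\begin{align*}
S_i(\sigma)&\le N_i(\sigma)u_\star(\sigma)-\sqrt{c_\sigma N_i(\sigma)},\\
S_i(r)&\ge N_i(\sigma)u_\star(r)-\sqrt{c_rN_i(\sigma)}-\sqrt{cm}.
\end{align*}
It follows that $[S_i]_\sigma^\tau\ge-1-\sqrt{cm}-C\sqrt s\,y/t-Cs\sqrt{Ly}/t$. By \eqref{eq:zerosum} and (E2), the sum of these increments over both learners is $-[D]_\sigma^\tau\le-\Delta m+2C_0L$. Solving for $m$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:boot}}

Constants may now also depend on the constant in the hypothesis. By that hypothesis and Lemmas~\ref{lem:good} and~\ref{lem:decomp},
\begin{equation}\label{eq:prior}
\PP(K(r)\ge s)\le Cs^{-\beta}\qquad\text{for }r\le t\text{ and }L^2\le s\le t .
\end{equation}

Work on $\Ecal_t$, let $\tau$ be an isolated collision, and take $\sigma$ and $x_\pm$ as in Lemma~\ref{lem:window}. By Lemma~\ref{lem:calm}(c), one of $x_\pm$ has count less than $L^5$. There are at most $CL^{10}$ such states. For each of them, Lemma~\ref{lem:window} and $f_x'\ge1/(CtL^3)$ confine $\tau$ to a deterministic interval of length at most $d:=\sqrt t\,L^4$.

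It therefore suffices to fix an integer $a\in[2\epsilon t,t]$ and bound the probability that $\Ecal_t$ holds with an isolated collision $\tau\in[a,a+d]$. Put $p=\lfloor t^{3/4}\rfloor$.

\medskip\noindent\textbf{Case I: some learner $h$ plays a weak arm of count at least $3p$ in a round $r\in[a-d,\tau]$.}

Let $\tau_0=a-p$. This arm has count at least $p$ at round $\tau_0$, so $K(\tau_0)\ge p$. By Lemma~\ref{lem:leave} and \eqref{eq:coarse},
\[
[S_\star^h]_{r'}^r\le\gamma(r-r')\qquad\text{for all }r'\in[\tau_0,r],\quad\text{where }\gamma=C/\sqrt p .
\]
Let $V(j)=h\bigl(W(G(\tau_0)+j)-W(G(\tau_0))\bigr)$ and $g=[G]_{\tau_0}^r$. The interval $[\tau_0,r)$ has no collision and at most $d$ mixed rounds. So $p-2d\le g\le p+d$, and (E2) gives
\[
V(g)-V(j)\le\gamma(g-j+d)+C_0L\qquad(0\le j\le g).
\]
Put $g_0=\lfloor p-2d\rfloor$. By (E3), $|V(g)-V(g_0)|\le C\sqrt{Ld}$. Therefore
\[
V(g_0)-V(g_0-j)\le t^{1/4}L^3+\gamma j\qquad(0\le j\le g_0).
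\]
For each fixed $h$, the left-hand side is a simple random walk in $j$, independent of $\Fcal_{\tau_0}$. By Lemma~\ref{lem:ballot} and \eqref{eq:prior}, Case I has probability at most
\[
Cp^{-\beta}\cdot t^{1/4}L^3p^{-1/2}\le CL^3\,t^{-1/8-3\beta/4}.
\]

\medskip\noindent\textbf{Case II: no such play occurs.}

Let $s$ be the least number in $\{L^7,2L^7,4L^7,\dots\}$ that is at least $\min\{K(\tau),\sqrt t\}$. Then $s\le2\sqrt t$, and $s$ has $O(L)$ possible values. Fix one of them, and put $\lambda=\lceil t/s\rceil$ and $\tau_0=a-\lambda$.

\emph{There are few mixed rounds after $\tau_0$.} Let $\sigma_0$ be the last optimal round at or before $\tau_0$. As $\tau$ is isolated, \eqref{eq:coarse} shows that $\tau_0-\sigma_0\le C\sqrt{tL}$ and that $[\sigma_0,\tau)$ contains no collision. Its length is at most $\lambda+2d\le5L^4t/s$.
\begin{itemize}[leftmargin=*]
\item If $s<\sqrt t$, all weak arms have count at most $s$.
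\item If $s\ge\sqrt t$, then $\sigma_0\ge a-d$. So the length is at most $2d$, and every weak arm played in the interval has count at most $3p$.
\end{itemize}
In both situations Lemma~\ref{lem:local} gives $[M]_{\tau_0}^\tau\le CL^4\le m:=L^5$. If $s>L^7$, then $K(\tau)>s/2$, and so $K(\tau_0)\ge s/4$.

\emph{The walk must hit a small target.} Condition on $\Fcal_{\tau_0}$. Write $N_h=N_\star^h(\tau_0)$; we may assume $N_h\ge t/C$. Each $x_h$ arises from a state at round $\tau_0$ by at most $m$ plays. So there are at most $Cm^4$ candidates for $(x_+,x_-)$. Fix a candidate in which some count is less than $L^5$.

We have $\tau-\sigma\le m+1$ and $f_{x_h}(\sigma)\le u_\star^h(\sigma)$, and the reverse inequality holds in some round of $(\sigma,\tau]$. Both sides move by $O(1/t)$ per round. Thus
\begin{equation}\label{eq:touch}
u_\star^h(\sigma)=f_{x_h}(\sigma)+O(m/t).
\end{equation}
Now let $V(j)=W(G(\tau_0)+j)-W(G(\tau_0))$ and $g=[G]_{\tau_0}^\sigma$. Up to errors $O(m)$, the quantities $\sigma$, $N_\star^h(\sigma)$ and $S_\star^h(\sigma)$ equal $\tau_0+g$, $N_h+g$ and $S_\star^h(\tau_0)+hV(g)$. Multiplying \eqref{eq:touch} by $N_\star^h(\sigma)$ gives
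\begin{equation}\label{eq:target}
hV(g)=\phi_h(g)+O(m)\qquad(h=\pm),
\end{equation}
where
\[
\phi_h(g)=(N_h+g)f_{x_h}(\tau_0+g)-\sqrt{c_{\tau_0+g}(N_h+g)}-S_\star^h(\tau_0).
\]
The functions $\phi_h$ are determined by $\Fcal_{\tau_0}$ and the candidate. By \eqref{eq:coarse} and \eqref{eq:touch}, the number $g$ lies in the interval
\[
\bigl\{g\in[\lambda/2,\,t-\tau_0]:\ |f_{x_h}(\tau_0+g)|\le C\sqrt{L/t}\text{ for both }h\bigr\}.
\]
On this interval $\phi_h'(g)=(N_h+g)f_{x_h}'(\tau_0+g)+O(\sqrt{L/t})$. Since one count is less than $L^5$, we get $(\phi_++\phi_-)'\ge1/(CL^3)$.

Adding the two equations in \eqref{eq:target} gives $\phi_+(g)+\phi_-(g)=O(m)$. This leaves at most $CmL^3$ values of $g$, all determined by $\Fcal_{\tau_0}$ and the candidate. For each of them, \eqref{eq:target} has conditional probability at most $Cm/\sqrt\lambda$. Summing over these values and over the candidates gives at most $L^C\sqrt{s/t}$.

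For $s>L^7$, multiply by $\PP(K(\tau_0)\ge s/4)\le Cs^{-\beta}$. Summing over $s\le2\sqrt t$, Case II has probability at most $L^Ct^{-1/4-\beta/2}$. Since $\beta\le1/2$, this is at most $L^Ct^{-1/8-3\beta/4}$. \qed

\section{Proof for Section~\ref{sec:lower}}\label{app:lower}

We prove Lemma~\ref{lem:trap}. Put $b=2\Delta_i\in(0,1)$. Define the \emph{level} of a state $x=(S,N)$ as $z(x)=\min\{S,0\}^2/N$. Then $f_x(\tau)\ge(\sqrt{c_\tau}-\sqrt{z(x)})/\sqrt N$, with equality when $S\le0$.

Let $N^*$ be a large prime, and let $S^*$ be an odd integer with $|S^*+bN^*|\le1$. Put
\[
x^*=(S^*,N^*),\qquad z^*=z(x^*),\qquad t=e^{z^*/(4\alpha)},\qquad L=\log t .
\]
Thus $c_t=z^*$ and $N^*=\alpha L/\Delta_i^2+O(1)$. The ratio of consecutive primes tends to one, so these values of $t$ form a sequence of the required kind.

Let $C_3=2\alpha/\Delta^2$. If a state has count at most $C_3L$, its level either equals $z^*$ or differs from it by at least $1/(CL^2)$, because both are fractions with denominators $O(L)$. On the interval $J=[t-2t/L^3,\,t+2t/L^3]$ we have $|c_\tau-z^*|\le C/L^3$. So for such states and all $\tau\in J$,
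\begin{equation}\label{eq:sep}
f_x(\tau)\ge\frac1{CL^3}\ \text{ if }z(x)<z^*,\qquad
f_x(\tau)\le-\frac1{CL^3}\ \text{ if }z(x)>z^*,\qquad
|f_{x^*}(\tau)|\le\frac C{L^4}.
\end{equation}

\subsection{Aligning the Two Learners}

Let $\tau_1=\lceil t-t/L^3\rceil$. Let $\mathcal A\in\Fcal_{\tau_1}$ be the event that, at round $\tau_1$ and for both learners:
\begin{itemize}[leftmargin=*]
\item arm $i$ is in state $x^*$;
\item every other weak arm has count at most $C_3L$ and level greater than $z^*$;
\item $|S_\star^h|\le2\sqrt{t/L^3}$.
\end{itemize}
We show that $\PP(\mathcal A)\ge t^{-o(1)}$.

Let $\tau_0=\lceil t^{1/3}\rceil$. By Theorem~\ref{thm:as} and \eqref{eq:slln}, with probability $1-o(1)$ each weak arm $j$ of each learner has, at round $\tau_0$,
\[
N=(1+o(1))\frac{\alpha L}{3\Delta_j^2},\qquad S=-(2\Delta_j+o(1))N .
\]
Its level is then $(1/3+o(1))z^*$. Condition on such a history.

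The \emph{track} of a weak arm is the sequence of states obtained by appending its unused outcomes against $\star$. Its \emph{stop} is the first state on the track with level at least $z^*$. The tracks and the unused part of $W$ are conditionally independent. We impose three requirements.

\emph{(i) For both learners, the stop of arm $i$ is $x^*$.} Fix a small $\eta>0$. With probability $1-o(1)$, the track satisfies $S=-bN+o(L)$ up to count $N'=\lfloor(1-\eta)N^*\rfloor$. Its level then stays below $z^*$. To reach $x^*$, the next $q=N^*-N'$ outcomes must have a specified sum, equal to $-(b+o(1))q$. This sum has the parity of $q$, and it is attainable because $b<1$.

Prescribe the required wins first and the losses afterwards. A win never raises the level, and a loss that ends at a negative score raises it strictly. So $x^*$ is the stop. The probability of (i) is at least $t^{-C\eta}$, with $C$ independent of $\eta$.

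\emph{(ii) Every other stop has count at most $C_3L$ and level greater than $z^*$.} The bound on the count holds with probability $1-o(1)$ by the law of large numbers. If $(S,N)$ has level exactly $z^*$, then $S^2N^*=(S^*)^2N$. As $N^*$ is prime and $0<|S^*|<N^*$, it divides $N$. So only $O(1)$ states of count at most $C_3L$ have level $z^*$, and each has $|S|/N\le b+o(1)$.

If $P_{\star j}=1$, the track of arm $j$ has $|S|/N=1-o(1)$ and avoids these states. Otherwise, note that one step raises the level by at most $2$. Reaching one of these states takes at least $L/C$ steps, so each is visited with probability $O(L^{-1/2})$. Thus (ii) has probability $1-o(1)$.

\emph{(iii) The first $\tau_1-\tau_0$ unused steps of $W$ have sum at most $\sqrt{t/L^3}$ in absolute value.} This has probability at least $L^{-2}$.

\smallskip
Suppose (i)--(iii) hold and $\Theta<\tau_0$. From round $\tau_0$ on, weak arms follow their tracks. None is played from its stop before time $t$, because its index there is negative while $u_\star^h>0$. Hence $K(\tau_1)\le CL$.

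By (iii), for all $\tau\in[\tau_1-L^2,\tau_1]$ we then have $|S_\star^h(\tau)|\le2\sqrt{t/L^3}$ and $u_\star^h(\tau)\le C\sqrt{L/t}$. Some round of $[\tau_1-L^2,\tau_1)$ is optimal. By \eqref{eq:sep}, no weak arm has level below $z^*$ in that round. So all weak arms are at their stops, and $\mathcal A$ holds.

By Theorem~\ref{thm:tail}, $\PP(\Theta\ge\tau_0)\le t^{-1/7}$ for large $t$. Therefore $\PP(\mathcal A)\ge t^{-C\eta}/(2L^2)-t^{-1/7}$. Since $\eta$ is arbitrary, $\PP(\mathcal A)\ge t^{-o(1)}$.

\subsection{Steering the Random Walk}

Condition on a history in $\mathcal A$. All rounds considered from now on lie in $J$. Define
\[
\psi(\tau)=\sqrt{c_\tau\tau}-\tau f_{x^*}(\tau),\qquad e^h(\tau)=S_\star^h(\tau)+\psi(\tau).
\]
By \eqref{eq:sep} and the formula for $f_x'$, we have $-C/L\le\psi'\le-1/(CL)$ on $J$.

Until learner $h$ next plays a weak arm, $N_\star^h=\tau-O(L)$, and so $N_\star^h(u_\star^h-u_i^h)=e^h+o(1)$. By \eqref{eq:sep}, its other weak arms have smaller indices than $i$. So it plays either $\star$ or $i$. It plays $\star$ if $e^h\ge1$, and $i$ if $e^h\le-1$.

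While the rounds from $\tau_1$ on are optimal, we can write $e^\pm=w\pm X$. Here $w=\psi+D(\tau_1)/2$, and $X$ is the simple random walk that starts from $(S_\star^+(\tau_1)-S_\star^-(\tau_1))/2$ and follows the unused steps of $W$. The rounds remain optimal as long as $|X|\le w-1$.

Let $k=\lceil L^{0.9}\rceil$. Let $\tau_3$ be the last round of $J$ with $w\ge4k$, and put $\tau_2=\tau_3-\lceil L^{2.5}\rceil$. Since $w(t)=\sqrt{c_tt}+O(L)$, we have $t<\tau_3\le t+C\sqrt t\,L^{3/2}$. Also $w(\tau_3)\le4k+1$, and for some constant $C_4$,
\begin{equation}\label{eq:wedge}
w(\tau)\ge4k+\frac{\tau_3-\tau}{C_4L}\qquad(\tau_1\le\tau\le\tau_3).
\end{equation}

We have $\tau_2-\tau_1=(1+o(1))t/L^3$ and $|X(\tau_1)|\le2\sqrt{t/L^3}$. So, with probability at least $t^{-1/2}$, $X(\tau_2)$ equals a prescribed attainable point of $[-1,1]$. Given this, the steps in between are in uniformly random order, and their average is $O(\sqrt{L^3/t})$. Hoeffding's inequality for sampling without replacement bounds the conditional probability that
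\[
|X(\tau_2-j)-X(\tau_2)|>\frac{j+L^{2.5}}{C_4L}
\]
by $2\exp(-(j+L^{2.5})/(CL^2))$. The sum of these bounds over $j\ge1$ is $o(1)$. By \eqref{eq:wedge}, with conditional probability $1-o(1)$ we have $|X|\le w-1$ on $[\tau_1,\tau_2]$.

By Donsker's invariance principle, a simple random walk started anywhere in $[-k,k]$ has probability at least $1/C$ of staying in $[-2k,2k]$ for $k^2$ steps and ending in $[-k,k]$. Chaining $O(L^{0.7})$ such blocks, $|X|\le2k$ on $[\tau_2,\tau_3]$ with probability at least $\exp(-CL^{0.7})$.

Altogether, with conditional probability at least $t^{-1/2-o(1)}$, every round of $[\tau_1,\tau_3)$ is optimal and $e^\pm(\tau_3)\in[2k,6k+1]$.

\subsection{Starting the Collision}

We now prescribe $O(k)$ outcomes. Since $\psi(\tau_3)=O(L)$, the scores of $\star$ are $O(L)$ from here on, and so $u_\star^h\le C\sqrt{L/t}$. The weak arms other than $i$ have negative indices on $J$. For $\tau\ge t$ and $N\ge N^*$ we have $\sqrt{c_\tau N}\ge-S^*$. Hence, if arm $i$ has score at least $S^*+1$ and count $N^*+O(k)$, its index is at least $1/(CL)$ and it is played.

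\begin{enumerate}[leftmargin=*]
\item Let learner $+$ lose until it selects $i$. This takes at most $6k+2$ rounds. Meanwhile $e^-$ increases and stays in $[2k,12k+3]$, so learner $-$ keeps playing $\star$.
\item Let learner $+$ win until learner $-$ selects $i$. By the observation above, learner $+$ stays on $i$. Each round lowers $e^-$ by an amount in $[1,1+C/L]$, so the number $q$ of these wins lies in $[k,12k+4]$.
\item Let learner $-$ win the next $\lfloor q/2\rfloor$ rounds. Both learners stay on $i$.
\end{enumerate}
Each prescribed outcome has probability at least $1-P_{\star i}>0$. The total cost is $e^{-Ck}=t^{-o(1)}$. For both learners, arm $i$ now has score at least $S^*+k/3$ and count in $[N^*,N^*+Ck]$.

\subsection{Staying in the Trap}

Let $Y$ be the simple random walk formed by the unused outcomes of the pair $(i,i)$, and let
\[
\chi(j)=\sqrt{z^*}\bigl(\sqrt{N^*+j}-\sqrt{N^*}\bigr)\ge\min\{j,\sqrt{Lj}\}/C .
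\]
With probability $1-o(1)$, we have $|Y(j)|\le k/6+\chi(j)/2$ for all $j\le t$. Indeed, this is automatic for $j\le k/6$. The remaining $j$ are covered by $O(L)$ ranges $[j_0,2j_0]$ with $j_0\ge k/6$. On each range the failure probability is at most $2\exp(-\chi(j_0)^2/(16j_0))\le2e^{-k/C}$.

On this event, suppose both learners have played $i$ for $j\le t/L^3$ further rounds. For each of them the index of $i$ is at least
\[
\frac{k/3-|Y(j)|+\chi(j)}{CL+j}\ge\frac{k/6+\chi(j)/2}{CL+j}\ge\frac{L^2}{C\sqrt t}.
\]
For the last step, the middle term is at least $1/(CL)$ when $j\le L$, and at least $\sqrt{L/j}/C$ when $j>L$. The bound exceeds $u_\star^h\le C\sqrt{L/t}$, and the round is still in $J$, so both learners play $i$ again. By induction they do so for $\lfloor t/L^3\rfloor$ consecutive rounds. Multiplying the probabilities of the four stages gives at least $t^{-1/2-o(1)}$. \qed

\section{Proof for Section~\ref{sec:detune}}\label{app:detune}

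We prove Theorem~\ref{thm:detune}. Put $c=\max_hc_t^h$, and use each learner's own sequence $c^h_\tau$ in (E1) and in $f_x$. Lemma~\ref{lem:leave} concerns one learner at a time. Lemmas~\ref{lem:good}--\ref{lem:isolated} and~\ref{lem:window} compare the two sequences only through $c/C\le c_\tau^h\le c$ on $[\sqrt t,t]$. They therefore hold with the same proofs. As $\alpha_\pm>1$, we can choose $\kappa$ so that $\PP(\Ecal_t^c)=O(t^{-1-\delta})$ for some $\delta>0$.

Suppose $\Ecal_t$ holds and $[t/2,t]$ contains a collision. Then there is an isolated collision $\tau$, and one learner's weak arm has count less than $L^5$. Since $n=2$, that arm took part in every earlier collision, so $B(\tau)<L^5$. Both weak arms have positive index in round $\tau$, so \eqref{eq:zerosum} gives $D(\tau)\le\sqrt{2cK(\tau)}$. With (E2) and $K=M+2B$, this yields $K(\tau)\le CL^5$.

Both states $x_\pm$ of Lemma~\ref{lem:window} thus have count at most $CL^5$. That lemma forces their scores to be negative, and gives
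\[
\sqrt{z(x_h)}=\sqrt{4\alpha_h\log\tau}+O(L^3/\sqrt t)\qquad(h=\pm).
\]
So $z(x_+)/z(x_-)$ is a fraction with denominator at most $L^C$, at distance $O(L^3/\sqrt t)$ from $\alpha_+/\alpha_-$. For large $t$ this contradicts the Diophantine condition.

Hence, on $\Ecal_t$, no round of $[t/2,t]$ is irregular. Summing over $t=2^j$ gives $\EE\,\Theta<\infty$. The proof of Theorem~\ref{thm:as} now shows that $\Rcal(T)/\log T\to(\alpha_++\alpha_-)/\Delta$ almost surely. By Lemma~\ref{lem:decomp}, $\Rcal(T)/\log T\le C(\Theta+1)$ outside an event of probability $O(T^{-3})$, and always $\Rcal(T)\le T$. Dominated convergence completes the proof. \qed

\end{document}
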